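# Intuitionistic modal logics: what remains of a classical frame condition

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Balbiani [1] interprets an intuitionistic language with distributed knowledge in frames $(W,\le,R)$ where no confluence condition ties $R$ to $\le$. Boxes are read along ${\le}\circ R$ and diamonds, following Přenosil [10], along ${\ge}\circ R$. On the way to his completeness results, he establishes a series of coincidences. Transitive frames have the same logic as arbitrary frames. Partitions have the same logic as reflexive and symmetric frames. It makes no difference whether the relation of a group equals the intersection of the relations of its members, or merely shrinks as the group grows. Other particular classes of frames are examined by Balbiani and Gencer [2, 3].

These coincidences raise a general question. Take any class $\mathcal K$ of classical Kripke frames, close it under disjoint unions, and equip its members with arbitrary preorders. Call the resulting logic the *counterpart* of $\mathcal K$. How much of the classical logic of $\mathcal K$ does the counterpart remember?

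We prove that it remembers exactly the *one-box* validities: those with at most one box, placed under no diamond, in negation normal form. Two classes have the same counterpart if and only if they classically validate the same one-box formulas. The counterpart is also Turing equivalent to the set of these formulas.

We then use this characterization to count the counterparts of nonempty classes.

- With one agent, classes of transitive frames have **exactly 23** counterparts, all decidable, although they have continuum many classical logics.
- With two agents, classes of standard partitions, the usual frames for distributed knowledge, have **exactly 8** counterparts. We axiomatize each of them.
- With three or more agents, classes of standard partitions have **continuum many** counterparts. The counterpart of the frame in which three agents observe integers $i$, $j$ and $i+j$ is undecidable. The counterpart of the hypercubes is decidable, although their classical logic is not.

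## 2 Syntax

**Formulas.** We fix a countably infinite set of atoms and a finite nonempty set $\mathbf{Ag}$ of agents. A *group* is a nonempty subset of $\mathbf{Ag}$. We write $a$ for $\{a\}$ and $ab$ for $\{a,b\}$. With $p$ ranging over atoms and $\alpha$ over groups, formulas are given by
$$A::=p\mid\top\mid\bot\mid A\vee A\mid A\wedge A\mid A\to A\mid[\alpha]A\mid\langle\alpha\rangle A .$$
The connectives $\neg$ and $\leftrightarrow$ are the usual abbreviations. We write $|A|$ for the number of subformulas of $A$ and $\deg A$ for its modal depth. Let $\Box^0A=A$ and $\Box^{n+1}A=A\wedge\bigwedge_\alpha[\alpha]\Box^nA$. An *index* is a group or the extra symbol $\varepsilon$, and $[\varepsilon]A$ stands for $A$.

**One-box formulas.** A formula is *existential* if it is built from atoms, negated atoms, $\top$ and $\bot$ by means of $\vee$, $\wedge$ and diamonds. A *one-box formula* has the form $E\vee[\lambda]E'$, where $E,E'$ are existential and $\lambda$ is an index. The classical axioms $\neg p\vee\langle\alpha\rangle p$ and $\neg p\vee[\alpha]\langle\alpha\rangle p$ are one-box formulas. The introspection axioms $\langle\alpha\rangle\neg p\vee[\alpha][\alpha]p$ and $[\alpha]\neg p\vee[\alpha]\langle\alpha\rangle p$ are not.

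## 3 Relational semantics

**Kripke frames and frames.** A *Kripke frame* $F=(W,R)$ consists of a nonempty set of states and a binary relation $R(\alpha)$ for each group $\alpha$. We let $R(\varepsilon)$ be the identity. We say that $F$ is

- *prestandard* if $R(\alpha\cup\beta)\subseteq R(\alpha)\cap R(\beta)$ for all groups $\alpha,\beta$;
- *standard* if all these inclusions are equalities;
- a *partition* if each $R(\alpha)$ is an equivalence relation.

A *frame over $F$* is a structure $(W,\le,R)$ where $\le$ is a preorder on $W$.

**Satisfiability.** A model adds to a frame a valuation $V$, which sends atoms to upward closed sets. Atoms, $\top$, $\bot$, $\vee$ and $\wedge$ are interpreted as usual, and

- $s\models A\to B$ iff every $t\ge s$ satisfying $A$ satisfies $B$;
- $s\models[\alpha]A$ iff $u\models A$ whenever $s\le t$ and $tR(\alpha)u$;
- $s\models\langle\alpha\rangle A$ iff $u\models A$ for some $t,u$ with $s\ge t$ and $tR(\alpha)u$.

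Every formula defines an upward closed set (*heredity*). A formula *fails over $F$* if it is false at some state of a model on a frame over $F$. It *fails classically in $F$* if this happens with $\le$ the identity.

**Counterparts.** Throughout, $\mathcal K$ and $\mathcal K'$ are nonempty classes of Kripke frames, and we identify $F$ with $\{F\}$.

- $\mathtt{Int}(\mathcal K)$, the *counterpart* of $\mathcal K$, is the set of formulas that fail over no disjoint union of copies of members of $\mathcal K$.¹
- $\mathtt{Cl}(\mathcal K)$ is the set of formulas that fail classically in no member of $\mathcal K$.
- $\mathtt{One}(\mathcal K)$ is the set of one-box formulas in $\mathtt{Cl}(\mathcal K)$.

**Links and quotients.** A *link* of $F$ is a triple $(x,\lambda,y)$, with $\lambda$ an index, such that $xR(\lambda)y$. Thus links represent states as well as edges. A *homomorphism* is a map that preserves every $R(\alpha)$; no back condition is required. We call $G$ a *quotient* of $F$ if some homomorphism maps the links of $F$ onto the links of $G$. The *distance* from $x$ to $z$ is the length of a shortest directed path from $x$ to $z$, and is $\infty$ if there is none. We write $F[x,n]$ for the restriction of $F$ to the states at distance at most $n$ from $x$.

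**Coverings.** Let $n\ge1$ and let $e=(u,\lambda,v)$ be a link of $G$. We say that $\mathcal K$ *$n$-covers* $e$ if there are $F\in\mathcal K$, a link $(x,\lambda,y)$ of $F$ and a homomorphism $h:F[x,n]\to G$ such that $h(x)=u$ and $h(y)=v$. It *covers* $e$ if it $n$-covers $e$ for every $n$. It $n$-covers, or covers, $G$ if it does so for every link of $G$. Let $\mathtt{Cov}(\mathcal K)$ be the class of finite Kripke frames covered by $\mathcal K$.

Closing $\mathcal K$ under disjoint unions and generated subframes does not change what it $n$-covers. In particular, $\mathcal K$ covers all quotients of the frames obtained in this way.

> ¹ If $\mathcal K$ is closed under isomorphisms and disjoint unions, this is simply the logic of all frames over members of $\mathcal K$. This applies to every modally definable class, and to every class in [1] whose definition does not mention $\le$.

## 4 Results about validities

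The four propositions of this section are the tools for Section 5. The first is the familiar least filtration [5].

**Proposition 1.** *If $A$ fails over $F$, then $A$ fails over a quotient of $F$ with at most $2^{|A|}$ states. The same holds for classical failure.*

*Proof.* The classical case is standard. For the other, take a model over $F$ refuting $A$, and let $\bar s$ be the set of subformulas of $A$ true at $s$. Order these sets by inclusion, let $R'(\alpha)=\{(\bar s,\bar t):sR(\alpha)t\}$, and make $p$ true at $\bar s$ iff $p\in\bar s$. We show by induction that a subformula $B$ of $A$ is true at $\bar s$ iff $B\in\bar s$.

The map $s\mapsto\bar s$ preserves $\le$ and $R$. Hence witnesses for false implications, false boxes and true diamonds pass to the quotient. For the converse directions:

- If $C\to D\in\bar s\subseteq\bar t$ and $C\in\bar t$, then $D\in\bar t$.
- If $[\alpha]C\in\bar s\subseteq\bar t$ and $tR(\alpha)u$, then $C\in\bar u$.
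- If $\bar s\supseteq\bar t$, $tR(\alpha)u$ and $C\in\bar u$, then $t\models\langle\alpha\rangle C$. So $\langle\alpha\rangle C\in\bar s$, provided it is a subformula of $A$. ∎

The next proposition rebuilds a countermodel from pieces, each of which accounts for a single link. The pieces are joined by the preorder alone.²

**Proposition 2.** *Suppose that $\mathcal K$ $n$-covers $G$, which may be infinite. If $\deg A\le n$ and $A$ fails over $G$, then $A\notin\mathtt{Int}(\mathcal K)$. The refuting preorder can be chosen to be a partial order.*

*Proof.* Fix a model $(W,\le,R,V)$ over $G$ that refutes $A$. For each link $e$ of $G$, choose $F_e\in\mathcal K$, $x_e$, $y_e$ and $h_e$ witnessing that $e$ is $n$-covered. Let $(W',R')$ be the disjoint union of copies $F_{e,k,m}$ of $F_e$, where $e$ ranges over the links of $G$, $0\le k\le n$ and $m\in\mathbb Z$.

A state $z$ of $F_{e,k,m}$ has *date* $m$. Its *level* is $k$ minus the distance from $x_e$ to $z$. It is *live* if its level is nonnegative, and it then has the *label* $h(z)=h_e(z)$. The construction has three properties.

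(a) If $z$ has level $k\ge1$ and $zR'(\alpha)z'$, then $z'$ has level at least $k-1$, and $h(z)R(\alpha)h(z')$.

(b) Every $u\in W$ labels a state of any prescribed level in $\{0,\dots,n\}$ and any prescribed date.

(c) If $uR(\alpha)v$ and the prescribed level is positive, then the state in (b) can be chosen to have an $R'(\alpha)$-successor labelled $v$.

For (b) and (c), take the appropriate copy of $x_e$, with $e=(u,\varepsilon,u)$ and $e=(u,\alpha,v)$ respectively.

Put $z\le'z'$ if either $z=z'$, or all of the following hold: both states are live, they have the same level, $z$ has a strictly earlier date than $z'$, and $h(z)\le h(z')$. This is a partial order. Let $V'(p)$ be the set of live states with label in $V(p)$. It is upward closed.

*Claim.* If $z$ has level $k\ge\deg B$, then $z\models B$ iff $h(z)\models B$.

We argue by induction on $B$. Only three cases need attention.

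Let $B=C\to D$. Every $z'\ge'z$ has level $k$ and satisfies $h(z')\ge h(z)$. So $h(z)\models B$ implies $z\models B$. If $h(z)\not\models B$, take $u\ge h(z)$ satisfying $C$ but not $D$. By (b), $u$ labels a state of level $k$ with a later date than $z$. This state shows that $z\not\models B$.

Let $B=[\alpha]C$, so that $k\ge1$. If $z\le'z'$ and $z'R'(\alpha)z''$, then by (a), $z''$ has level at least $\deg C$ and $h(z)\le h(z')\,R(\alpha)\,h(z'')$. So $h(z)\models B$ implies $z\models B$. If $h(z)\not\models B$, take $u,v$ with $h(z)\le u\,R(\alpha)\,v$ and $v\not\models C$. Applying (c) with level $k$ and a later date than $z$, and then (a), we obtain $z\not\models B$.

Let $B=\langle\alpha\rangle C$. By (a), the labels of witnesses for $z\models B$ are witnesses for $h(z)\models B$. Conversely, suppose $h(z)\ge u\,R(\alpha)\,v$ and $v\models C$. Applying (c) with level $k$ and an earlier date than $z$, and then (a), we obtain $z\models B$. This proves the claim.

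By (b), some state of level $n$ is labelled by a state refuting $A$. By the claim, it refutes $A$. ∎

The classical version of this argument needs only one piece, and works for one-box formulas.

**Proposition 3.** *Suppose that $\mathcal K$ $n$-covers $G$. If a one-box formula $B$ with $\deg B\le n$ fails classically in $G$, then $B\notin\mathtt{One}(\mathcal K)$.*

*Proof.* Let $B=E\vee[\lambda]E'$. There are a valuation $V$ and a link $(u,\lambda,v)$ of $G$ such that $u\not\models E$ and $v\not\models E'$. Take $F,x,y,h$ witnessing that this link is $n$-covered, and interpret $p$ in $F$ by $h^{-1}(V(p))$.

Let $C$ be existential and let $z$ be at distance at most $n-\deg C$ from $x$. Induction on $C$ shows that $z\models C$ implies $h(z)\models C$. Hence $x\not\models E$ and $y\not\models E'$, so $x\not\models B$. ∎

We next express covering by formulas.³ Let $G=(W,R)$ be finite, and take distinct atoms $p_w$ for $w\in W$. For a link $e=(u,\lambda,v)$ of $G$ and $n\ge1$, put
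$$\delta_G=\bigwedge_{w\ne w'}\neg(p_w\wedge p_{w'})\ \wedge\ \bigwedge_{w,\alpha}\Big(p_w\to[\alpha]\bigvee_{wR(\alpha)w'}p_{w'}\Big),$$
$$\chi_{e,n}=\big(p_u\wedge\Box^n\delta_G\big)\to[\lambda]\bigvee_{w\ne v}p_w .$$
The formula $\chi_{e,n}$ contains no diamond. Boxes occur only positively in its antecedent, so it is classically equivalent to a one-box formula, which can be computed from it.

**Proposition 4.**

1. *If $\chi_{e,n}$ fails over $F$, then $F$ $n$-covers $e$.*
2. *If $F$ $(n+1)$-covers $e$, then $\chi_{e,n}$ fails classically in $F$.*

*Proof.* (1) By heredity, there is a link $(x,\lambda,y)$ of $F$ such that $x\models p_u\wedge\Box^n\delta_G$ and $y$ satisfies no $p_w$ with $w\ne v$. Since $\le$ is reflexive, $\delta_G$ holds throughout $F[x,n]$. By induction on the distance from $x$, every state $z$ of $F[x,n]$ satisfies exactly one $p_w$. Put $h(z)=w$. By $\delta_G$, the map $h$ is a homomorphism. Moreover $h(x)=u$ and $h(y)=v$.

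(2) Take a witness $h:F[x,n+1]\to G$ and interpret $p_w$ by $h^{-1}(w)$. Then $\delta_G$ holds throughout $F[x,n]$, and $\chi_{e,n}$ is false at $x$. ∎

> ² The idea of distributing the edges of a state among copies related by the preorder comes from the proofs of [1, Propositions 14 and 17]. Levels allow arbitrary pieces that are only partly labelled. Dates are a form of Segerberg's bulldozing; see [5].
>
> ³ These are variants of the Jankov–Fine formulas [5], and are close to the stable formulas of Bezhanishvili, Bezhanishvili and Iemhoff [4]. They ask a homomorphism to reach one link rather than to be onto.

## 5 Results about logics

We first identify the finite Kripke frames of a counterpart.

**Proposition 5.** *For every finite Kripke frame $G$, the following conditions are equivalent:*

1. *$G\in\mathtt{Cov}(\mathcal K)$;*
2. *no formula of $\mathtt{Int}(\mathcal K)$ fails over $G$;*
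3. *$G$ classically validates the formulas of $\mathtt{Int}(\mathcal K)$ that contain no diamond;*
4. *$G$ classically validates $\mathtt{One}(\mathcal K)$.*

*Proof.* Propositions 2 and 3 give (1)⇒(2) and (1)⇒(4), and (2)⇒(3) is immediate. Assume (3) or (4), and let $e$ be a link of $G$ and $n\ge1$. Since $G$ covers itself, $\chi_{e,n}$ fails classically in $G$. Under either assumption, it follows that $\chi_{e,n}\notin\mathtt{Int}(\mathcal K)$. By Proposition 4(1), $\mathcal K$ $n$-covers $e$. ∎

Proposition 6 answers the question of the introduction.

**Proposition 6 (Characterization).** *The following conditions are equivalent:*

1. *$\mathtt{Int}(\mathcal K)\subseteq\mathtt{Int}(\mathcal K')$;*
2. *every formula of $\mathtt{Int}(\mathcal K)$ that contains no diamond is in $\mathtt{Int}(\mathcal K')$;*
3. *$\mathtt{One}(\mathcal K)\subseteq\mathtt{One}(\mathcal K')$;*
4. *$\mathtt{Cov}(\mathcal K')\subseteq\mathtt{Cov}(\mathcal K)$.*

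*They hold whenever $\mathcal K$ covers every member of $\mathcal K'$.*

*Proof.* Clearly (1) implies (2). By Proposition 5, each of (2) and (3) implies (4).

Assume (4). If $A\notin\mathtt{Int}(\mathcal K')$, then by Proposition 1, $A$ fails over some $G\in\mathtt{Cov}(\mathcal K')$. Since $G\in\mathtt{Cov}(\mathcal K)$, Proposition 5 gives $A\notin\mathtt{Int}(\mathcal K)$. This proves (1). The same argument with classical failure proves (3).

Finally, if $\mathcal K$ covers every member of $\mathcal K'$, then it covers their disjoint unions, and Proposition 2 gives (1). ∎

In particular, $\mathtt{Int}(\mathcal K)$ depends only on $\mathtt{Cl}(\mathcal K)$. By condition (2), all the counts below remain true in the language without diamonds.

The coincidences recalled in the introduction now have a common explanation. Let $D_\alpha$ have states $0,1$, with $R(\beta)=\{(0,1)\}$ if $\beta\subseteq\alpha$ and $R(\beta)=\emptyset$ otherwise. The frames $D_\alpha$ are standard and transitive, and together they cover every prestandard frame. Their reflexive and symmetric closures are standard partitions, and cover every reflexive, symmetric and prestandard frame. Replacing $\beta\subseteq\alpha$ by $\beta=\alpha$ gives the corresponding facts without standardness and prestandardness.

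Proposition 7 shows that the characterization is effective.⁴

**Proposition 7.** *The sets $\mathtt{Int}(\mathcal K)$ and $\mathtt{One}(\mathcal K)$ are Turing equivalent.*

*Proof.* Given $A$, let $n=\deg A+1$. We claim that $A\notin\mathtt{Int}(\mathcal K)$ iff there is $G$ with at most $2^{|A|}$ states such that $A$ fails over $G$ and $\chi_{e,n}\notin\mathtt{Cl}(\mathcal K)$ for every link $e$ of $G$. Necessity follows from Propositions 1 and 4(2), and sufficiency from Propositions 4(1) and 2. The condition can be tested with finitely many queries to $\mathtt{One}(\mathcal K)$.

Likewise, a one-box formula $A$ is outside $\mathtt{One}(\mathcal K)$ iff it fails classically in some $G$ with at most $2^{|A|}$ states such that $\chi_{e,n}\notin\mathtt{Int}(\mathcal K)$ for every link $e$ of $G$. Here Proposition 3 takes the place of Proposition 2. ∎

Proposition 8 determines what is recovered when classical reasoning is restored.⁵ We write $\mathbf N(X)$ for the least classical normal modal logic containing $X$.

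**Proposition 8.**

1. *$\mathbf N(\mathtt{Int}(\mathcal K))=\mathbf N(\mathtt{One}(\mathcal K))=\mathtt{Cl}(\mathtt{Cov}(\mathcal K))$.*
2. *This logic equals $\mathtt{Cl}(\mathcal K)$ iff $\mathtt{Cl}(\mathcal K)$ is axiomatizable by one-box formulas.*
3. *$\mathbf N$ is an order isomorphism from the counterparts onto the consistent normal modal logics axiomatizable by one-box formulas.*

*Proof.* We begin with a claim.

*Claim.* If $X$ is a set of one-box formulas and $A\notin\mathbf N(X)$, then $A$ fails classically in a finite Kripke frame that classically validates $X$.

Let $q:F\to G$ be the least filtration of the canonical model of $\mathbf N(X)$ through the subformulas of $A$. Then $A$ fails classically in $G$. Suppose that some $B\in X$ fails in $G$ under a valuation $V$. Every link of $G$ lifts to $F$, so the proof of Proposition 3 shows that $B$ fails in $F$ under $p\mapsto q^{-1}(V(p))$. These sets are definable in the canonical model. Hence a substitution instance of $B$ fails in that model, which is impossible. This proves the claim.

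(1) The second equality follows from the claim and Proposition 5. Now let $X$ consist of the formulas $\chi_{e,n}$ that belong to $\mathtt{Int}(\mathcal K)$. By the proof of Proposition 5, every finite Kripke frame validating $X$ is in $\mathtt{Cov}(\mathcal K)$. Therefore
$$\mathtt{Cl}(\mathtt{Cov}(\mathcal K))\subseteq\mathbf N(X)\subseteq\mathbf N(\mathtt{Int}(\mathcal K))\subseteq\mathtt{Cl}(\mathtt{Cov}(\mathcal K)).$$

(2) This follows from (1), since any one-box axioms for $\mathtt{Cl}(\mathcal K)$ lie in $\mathtt{One}(\mathcal K)$.

(3) The map is monotone. If $\mathbf N(\mathtt{Int}(\mathcal K))\subseteq\mathbf N(\mathtt{Int}(\mathcal K'))$, then $\mathtt{One}(\mathcal K)\subseteq\mathtt{Cl}(\mathcal K')$ by (1), so $\mathtt{Int}(\mathcal K)\subseteq\mathtt{Int}(\mathcal K')$ by Proposition 6. By the claim, every consistent logic with one-box axioms has the form $\mathtt{Cl}(\mathcal K)$. By (2), it is in the image. ∎

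> ⁴ Decidability is usually transferred from classical to intuitionistic modal logics by embeddings into fusions and other polymodal logics; see Wolter and Zakharyaschev [13]. Proposition 7 needs only the one-box fragment, and also works in the opposite direction.
>
> ⁵ Collapsing to a familiar classical logic is one of Simpson's criteria for intuitionistic modal logics [12]; see also Sato's survey [11]. The claim in the proof of Proposition 8 is a modal analogue of the preservation of first-order conditions under least filtrations, as studied by Kikot, Shapirovsky and Zolin [8].

## 6 Transitive frames

In this section there is one agent, and $R$ denotes its relation. We say that $x$ *sees* $y$ if $xRy$, and write $x{\uparrow}$ for the set of states that $x$ sees. A *loop* is a state that sees itself, and a *dead end* is a state that sees nothing. If $F$ is transitive, then $F[x,n]$ is the subframe generated by $x$ for every $n\ge1$, so $n$ plays no role.

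**Basic frames.** A word over $\{\circ,\bullet\}$ denotes a transitive chain. Its states are numbered $1,2,\dots$ from the left, each state sees all later ones, and the loops are the states marked $\circ$. The table lists twelve *basic frames*. Its last column is obtained by inspecting the edges of each of them.

| Name | Frame | It covers an edge $(u,v)$ of $G$ iff |
|---|---|---|
| $S_1$ | $\circ$ | $u=v$ |
| $S_2$ | two loops that see each other | $u,v$ are loops and $vRu$ |
| $S_3$ | ${\circ}{\circ}$ | $u,v$ are loops |
| $S_4$ | ${\bullet}{\circ}$ | $v$ is a loop |
| $S_5$ | ${\circ}{\bullet}{\circ}$ | $v$ is a loop, or $u$ is a loop and $u,v$ see a common loop |
| $S_6$ | ${\bullet}{\circ}{\bullet}{\circ}$ | for some loop $z$ with $uRzRv$, the states $u,z,v$ see a common loop |
| $S_7$ | ${\bullet}{\bullet}{\circ}$ | $u,v$ see a common loop |
| $N_1$ | $\bullet$ | never |
| $N_2$ | ${\circ}{\bullet}$ | $u$ is a loop |
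| $N_3$ | ${\bullet}{\circ}{\bullet}$ | $uRzRv$ for some loop $z$ |
| $N_4$ | states $1,2,3$, with edges $(1,2),(1,3),(3,3)$ | $u$ sees a loop |
| $N_5$ | ${\bullet}{\bullet}$ | always |

Each $N_j$ has a dead end, so it covers every link $(u,\varepsilon,u)$. Each $S_i$ is serial, so it covers $(u,\varepsilon,u)$ iff it covers an edge leaving $u$.

Proposition 9 shows that these twelve frames account for all transitive frames, finite or infinite.

**Proposition 9.** *Let $\mathcal K$ be a class of transitive Kripke frames, and let $\mathcal B$ be the set of basic frames that it covers. Then $\mathcal B$ is nonempty and $\mathtt{Int}(\mathcal K)=\mathtt{Int}(\mathcal B)$.*

*Proof.* The main step is the following claim.

*Claim.* Let $F$ be transitive and generated by $x$, let $xRy$, and let $h$ be a homomorphism from $F$ to a finite $G$. Then some basic frame $T$ is a quotient of a generated subframe of $F$ and covers the edge $(h(x),h(y))$.

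Call a set of states of $F$ *long* if it contains arbitrarily long paths, repetitions being allowed. The image of a long set contains a loop. Indeed, two positions on a sufficiently long path have the same image, and the earlier one sees the later one.

Suppose first that some $z{\uparrow}$ is neither empty nor long. Let $z'$ be the penultimate state of a longest path from $z$. Then $z'$ has successors, and all of them are dead ends. So $N_5$ is a quotient of $F[z',1]$, and we take $T=N_5$. We may therefore assume that every $z{\uparrow}$ is empty or long.

Suppose next that $y$ is a loop. Let $T$ be the restriction of $F$ to $\{x,y\}$. It is one of $S_1,\dots,S_4$, and it covers $(h(x),h(y))$. It is a quotient of $F$ because $F$ retracts onto it:

- If $yRx$, the relation of $T$ is universal, and any map onto $T$ fixing $x$ and $y$ will do.
- Otherwise, send $x$ and all states that see $x$ to $x$, and send the remaining states to $y$. This is a homomorphism, since $F$ is transitive and $x$ is a loop as soon as some state sees it.

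Suppose finally that $y$ is not a loop. Then $x\ne y$, and $y$ does not see $x$. Let $B=\{z:xRzRy\}$, and choose $T$ as follows.

| | $y{\uparrow}$ is empty | $y{\uparrow}$ is long |
|---|---|---|
| (i) $x$ is a loop | $N_2$ | $S_5$ |
| (ii) $x$ is not a loop and $B$ is long | $N_3$ | $S_6$ |
| (iii) $x$ is not a loop and $B$ is not long | $N_4$ | $S_7$ |

In each case $T$ covers $(h(x),h(y))$. The loops required by the first table are $h(x)$ in case (i), and otherwise lie in the images of the long sets among $B$, $y{\uparrow}$ and $x{\uparrow}$.

It remains to exhibit $T$ as a quotient. We do so by merging blocks of states. The block $Z$ consists of the states not otherwise listed, and an empty block is discarded. Every edge that starts in $\{y\}\cup y{\uparrow}$ ends in $y{\uparrow}$.

(i) Use the blocks $Z,\{y\},y{\uparrow}$. Since the loop $x$ is in $Z$, the quotient is $T$.

(ii) Use the blocks $\{x\},Z,\{y\},y{\uparrow}$. No state sees $x$, and $Z$ contains the long set $B$. So the quotient is $T$.

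(iii) There is a longest path from $x$ to $y$. Let $x'$ be its penultimate state. No $z$ satisfies $x'RzRy$. Hence $x'$ is not a loop, and no state of $x'{\uparrow}$ sees $x'$ or $y$. In $F[x',1]$, use the blocks $\{x'\},\{y\},Z$. Since $x'{\uparrow}$ is long, $Z$ contains an edge. So the quotient is $T$. This proves the claim.

Now let $G\in\mathtt{Cov}(\mathcal K)$. By the claim, $\mathcal B$ covers every edge of $G$, and hence every state of $G$ that has a successor. A dead end of $G$ can only be the image of a dead end, in which case $N_1\in\mathcal B$. Thus $\mathcal B$ covers $G$. Since $\mathtt{Cov}(\mathcal K)$ is nonempty, so is $\mathcal B$, and $\mathtt{Cov}(\mathcal K)\subseteq\mathtt{Cov}(\mathcal B)$. As $\mathcal K$ covers every member of $\mathcal B$, Proposition 6 gives both inclusions between the counterparts. ∎

**Proposition 10 (Classification).** *With one agent, the nonempty classes of transitive Kripke frames have exactly $23$ counterparts. Each is decidable, and is the counterpart of at most two Kripke frames with at most four states each.*

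*Proof.* Let $i$ be the greatest number such that $\mathcal K$ covers $S_i$, and $j$ the greatest such that it covers $N_j$. We use $0$ when there is none. Call $(i,j)$ the *type* of $\mathcal K$.

By the first table, $S_{k+1}$ covers $S_k$ and $N_{k+1}$ covers $N_k$. By Proposition 6, a finite frame covered by members of $\mathtt{Cov}(\mathcal K)$ is itself in $\mathtt{Cov}(\mathcal K)$. Hence the type determines $\mathcal B$. By Propositions 6 and 9, two classes have the same counterpart iff they have the same type.

The table also shows that $N_2$ covers $S_3$, that $N_3$ covers $S_6$, that $N_4$ covers $S_7$, and that $\{S_4,N_2\}$ covers $S_5$. This leaves the following types.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $i$ | $1,\dots,7$ | $0,\dots,7$ | $3,5,6,7$ | $6,7$ | $7$ | $7$ |

There are $7+8+4+2+1+1=23$ of them. We show that each listed pair $(i,j)$ is the type of $\{S_i,N_j\}$, where a frame with index $0$ is omitted. It suffices to check that this class covers neither $S_{i+1}$ nor $N_{j+1}$, when these exist.

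Call *critical* the edge $(1,1)$ of $S_1$, the edge $(1,3)$ of $S_6$ and of $N_3$, and the edge $(1,2)$ of every other basic frame except $N_1$.

- The critical edge of $S_{i+1}$ is covered neither by $S_i$ nor by $N_1$. Those of $S_4,S_6,S_7$ are not covered by $N_2$, and that of $S_7$ is not covered by $N_3$. This excludes $S_{i+1}$ in every listed case.
- For $j\ge1$, the critical edge of $N_{j+1}$ is not covered by $N_j$. It ends in a dead end, so no $S_i$ covers it either. Finally, no $S_i$ covers $N_1$.

The classical logic of finitely many finite frames is decidable, so decidability follows from Proposition 7. ∎

Thus the continuum of consistent Kripke complete normal extensions of $\mathbf{K4}$ [5] falls into 23 classes. Here are the types of some familiar logics.

| $\mathbf{K4},\mathbf{GL}$ | $\mathbf{KD4}$ | $\mathbf{K45}$ | $\mathbf{KD45}$ | $\mathbf{S4},\mathbf{S4.3},\mathbf{Grz}$ | $\mathbf{S5}$ |
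|---|---|---|---|---|---|
| $(7,5)$ | $(7,0)$ | $(4,1)$ | $(4,0)$ | $(3,0)$ | $(2,0)$ |

Classes of reflexive and transitive frames have exactly three counterparts, of types $(1,0)$, $(2,0)$ and $(3,0)$. Notice also that transitivity, which has no effect on its own, does have an effect on serial frames. The irreflexive two-state cycle is serial, but $S_7$ does not cover it.

## 7 Standard partitions

**Intuitionistic modal logics.** As in [1], an *intuitionistic modal logic* contains the intuitionistic tautologies and the formulas
$$[\alpha]p\wedge[\alpha]q\to[\alpha](p\wedge q),\qquad\langle\alpha\rangle(p\vee q)\to\langle\alpha\rangle p\vee\langle\alpha\rangle q,\qquad[\alpha]\top,\qquad\neg\langle\alpha\rangle\bot,$$
$$[\alpha](p\vee q)\to((\langle\alpha\rangle p\to[\alpha]q)\to[\alpha]q).$$
It is closed under substitution, modus ponens, the monotonicity rules for $[\alpha]$ and $\langle\alpha\rangle$, and the rule leading from $\langle\alpha\rangle A\to B\vee[\alpha](A\to C)$ to $\langle\alpha\rangle A\to B\vee\langle\alpha\rangle C$. The logic $\mathbf L^{\mathbf D}_{\mathbf{par}}$ is the least one containing
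$$[\alpha]p\to p,\qquad p\to\langle\alpha\rangle p,\qquad p\to[\alpha]\langle\alpha\rangle p,\qquad\langle\alpha\rangle[\alpha]p\to p,$$
$$[\alpha]p\vee[\beta]p\to[\alpha\cup\beta]p,\qquad\langle\alpha\cup\beta\rangle p\to\langle\alpha\rangle p\wedge\langle\beta\rangle p .$$

We use two facts from [1].

- The formulas valid on a class of frames form an intuitionistic modal logic. For frames over standard partitions, this logic contains $\mathbf L^{\mathbf D}_{\mathbf{par}}$ [1, Propositions 2, 3, 6 and 7].
- Every formula outside an intuitionistic modal logic $\mathbf L$ fails in the canonical frame of $\mathbf L$ [1, Propositions 23 and 26]. Its states are the prime $\mathbf L$-theories, ordered by inclusion. The relation $\Gamma R(\alpha)\Delta$ holds iff $[\alpha]\Gamma\subseteq\Delta$ and $\langle\alpha\rangle\Delta\subseteq\Gamma$, where $[\alpha]\Gamma=\{A:[\alpha]A\in\Gamma\}$ and $\langle\alpha\rangle\Delta=\{\langle\alpha\rangle A:A\in\Delta\}$.

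**Two agents.** Let $\mathbf{Ag}=\{a,b\}$. A group $\gamma$ *occurs* in $\mathcal K$ if some member of $\mathcal K$ has distinct states $x,y$ with $\gamma=\{d\in\mathbf{Ag}:xR(d)y\}$. Put
$$\xi_a=[ab]p\to[a]p,\qquad\xi_b=[ab]p\to[b]p,\qquad\xi_{ab}=p\to[ab]p .$$

**Proposition 11 (Soundness/completeness).** *Let $\mathcal K$ be a nonempty class of standard partitions for two agents. Then $\mathtt{Int}(\mathcal K)$ is the least intuitionistic modal logic containing $\mathbf L^{\mathbf D}_{\mathbf{par}}$ and the formulas $\xi_\gamma$ for which $\gamma$ does not occur in $\mathcal K$. There are exactly $8$ such counterparts.*

*Proof.* Call this least logic $\mathbf L$. If $a$ does not occur, then $R(a)=R(ab)$ throughout $\mathcal K$, and similarly for $b$. If $ab$ does not occur, then $R(ab)$ is always the identity, so $\xi_{ab}$ is valid by heredity. Hence $\mathbf L\subseteq\mathtt{Int}(\mathcal K)$.

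For the converse, let $G$ be the Kripke frame underlying the canonical frame of $\mathbf L$. By Proposition 2, it suffices to show that $\mathcal K$ covers $G$.

By the axioms $p\to[\alpha]\langle\alpha\rangle p$ and $\langle\alpha\rangle[\alpha]p\to p$, the inclusion $\langle\alpha\rangle\Delta\subseteq\Gamma$ is equivalent to $[\alpha]\Delta\subseteq\Gamma$. Thus
$$\Gamma R(\alpha)\Delta\quad\text{iff}\quad[\alpha]\Gamma\subseteq\Delta\ \text{ and }\ [\alpha]\Delta\subseteq\Gamma .$$
With the remaining axioms, it follows that $G$ is reflexive, symmetric and prestandard. If $\xi_a\in\mathbf L$, then $R(a)=R(ab)$ in $G$, and similarly for $b$. If $\xi_{ab}\in\mathbf L$, then $R(ab)$ is the identity.

Let $(\Gamma,\lambda,\Delta)$ be a link of $G$. If $\Gamma=\Delta$, a constant map covers it. Otherwise there are two cases.

- Suppose $\Gamma R(ab)\Delta$. Then $\xi_{ab}\notin\mathbf L$, so $ab$ occurs, say at states $x,y$ of $F\in\mathcal K$. Send $x$ to $\Gamma$ and all other states of $F$ to $\Delta$.
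- Suppose not $\Gamma R(ab)\Delta$. By symmetry, let $\lambda=a$. Then $\xi_a\notin\mathbf L$, so $a$ occurs, say at states $x,y$ of $F\in\mathcal K$. Send the $R(b)$-class of $x$ to $\Gamma$ and all other states of $F$ to $\Delta$.

In both cases we obtain a homomorphism that takes the link $(x,\lambda,y)$ to $(\Gamma,\lambda,\Delta)$. Hence $\mathbf L=\mathtt{Int}(\mathcal K)$.

If $\gamma$ occurs at $x,y$, then $\xi_\gamma$ fails classically at $x$ when $p$ is false at $y$ only. So the counterpart determines the set of occurring groups. Each of the $2^3$ possible sets is realized by a class of standard partitions with at most two states. ∎

**Three agents.** Now suppose that $\mathbf{Ag}$ contains distinct agents $a,b,c$. For an abelian group $H$, let $F_H$ be the standard partition on $H\times H$ defined as follows. At $(i,j)$, agent $a$ observes $i$, agent $b$ observes $j$, agent $c$ observes $i+j$, and any other agent observes $(i,j)$. Two states are related for a group if each of its members makes the same observation in both.⁶ Since $R(a)\circ R(b)$ is universal, $F_H[x,2]=F_H$ for every $x$.

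**Proposition 12.** *With at least three agents, the classes of finite standard partitions have continuum many counterparts.*

*Proof.* A homomorphism $F_H\to F_{H'}$ has the form $(i,j)\mapsto(f(i),g(j))$, where $f(i)+g(j)=k(i+j)$ for some function $k$. Subtracting constants, we may assume $f(0)=g(0)=k(0)=0$. Taking $j=0$ and then $i=0$ gives $f=k=g$. So $f$ is additive.

Hence, for distinct primes $p,q$, every homomorphism $F_{\mathbb Z/q}\to F_{\mathbb Z/p}$ is constant. For a nonempty set $P$ of primes, the class $\{F_{\mathbb Z/q}:q\in P\}$ therefore covers $F_{\mathbb Z/p}$ iff $p\in P$. By Proposition 6, different sets $P$ give different counterparts. ∎

A *system* is a finite set of constraints of the forms
$$0\in X,\qquad1\in X,\qquad Y+Z\subseteq X,\qquad Y\cap Z\subseteq X$$
on unknown subsets of $\mathbb N$, together with a designated unknown $X_0$. Here $Y+Z=\{m+n:m\in Y,\ n\in Z\}$.

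Jeż and Okhotin [7] proved that emptiness is undecidable for conjunctive grammars over a one-letter alphabet. The language of such a grammar is a component of the least solution of inclusions built with concatenation and intersection. Identify words with their lengths and introduce an unknown for each subexpression. Their theorem then says that *it is undecidable whether a system has a solution with $X_0=\emptyset$.*

**Proposition 13.** *With at least three agents, let $\mathcal K$ be any class of frames $F_H$ that contains $F_{\mathbb Z}$. Then $\mathtt{Int}(\mathcal K)$ is undecidable, and is not the least intuitionistic modal logic containing any finite set of formulas.*

*Proof.* Given a system, take atoms $o^a,o^b$, and atoms $X^a,X^b,X^c$ for each unknown $X$. Let $\Theta$ be the conjunction of

- $o^a\to[a]o^a$ and $o^b\to[b]o^b$;
- $X^d\to[d]X^d$, for each unknown $X$ and each $d\in\{a,b,c\}$;
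- $o^a\to(X^b\leftrightarrow X^c)$ and $o^b\to(X^a\leftrightarrow X^c)$, for each unknown $X$;
- $Y^a\wedge Z^b\to X^c$, for each constraint $Y+Z\subseteq X$;
- $Y^c\wedge Z^c\to X^c$, for each constraint $Y\cap Z\subseteq X$;
- $\neg X_0^c$.

For $m\in\{0,1\}$, let $C_m$ be the conjunction of the atoms $X^c$ such that $m\in X$ is a constraint. Put
$$\Phi=\big(o^a\wedge o^b\wedge C_0\wedge[a][b]\Theta\big)\to[a]\neg C_1 .$$
Boxes occur only positively in the antecedent, so $\Phi$ is classically equivalent to a one-box formula.

*Claim.* $\Phi\notin\mathtt{Cl}(\mathcal K)$ iff the system has a solution with $X_0=\emptyset$.

Given such a solution, interpret the atoms in $F_{\mathbb Z}$ as follows. At $(i,j)$, the atoms $o^a$ and $o^b$ say that $i=0$ and $j=0$. The atoms $X^a$, $X^b$ and $X^c$ say that $i\in X$, $j\in X$ and $i+j\in X$. Then $\Theta$ holds everywhere, and $\Phi$ is false at $(0,0)$ because $C_1$ holds at $(0,1)$.

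Conversely, suppose that $\Phi$ fails classically in some $F_H$. Translations are automorphisms, so we may assume that it fails at $(0,0)$. Then $\Theta$ holds everywhere, and $C_1$ holds at some state $(0,g)$.

The truth of $X^d$ depends only on the observation of $d$, and so defines a set $X_d\subseteq H$. The atom $o^a$ holds at every $(0,j)$, and $o^b$ holds at every $(i,0)$. Hence $X_a=X_b=X_c$. These sets satisfy the sum and intersection constraints in $H$, and the set associated with $X_0$ is empty. They contain $0$ and $g$ as prescribed by $C_0$ and $C_1$. Therefore the sets $\{n\in\mathbb N:ng\in X_c\}$ form the required solution. This proves the claim.

So $\mathtt{One}(\mathcal K)$ is undecidable, and by Proposition 7 so is $\mathtt{Int}(\mathcal K)$.

Suppose that a finite set $\Sigma$ axiomatized $\mathtt{Int}(\mathcal K)$. By Propositions 1 and 5, a formula $A$ would be outside $\mathtt{Int}(\mathcal K)$ iff it failed in a frame with at most $2^{|A|}$ states that validates $\Sigma$. This condition is decidable, a contradiction. ∎

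**Hypercubes.** Passing to the counterpart can also remove undecidability. A *hypercube* is a product $\prod_{d\in\mathbf{Ag}}W_d$ of nonempty sets, where $xR(\alpha)y$ iff $x_d=y_d$ for all $d\in\alpha$. For $n\ge3$ agents, the classical logic of hypercubes is undecidable, because its fragment in the modalities $[\mathbf{Ag}\setminus\{d\}]$ is the product logic $\mathbf{S5}^n$ (Maddux [9]; see [6]).

**Proposition 14.** *For any finite number of agents, the counterpart of the class of all hypercubes equals that of the single hypercube $Q=\{0,1\}^{\mathbf{Ag}}$, and is decidable.*

*Proof.* Let $(x,\lambda,y)$ be a link of a hypercube. Map $z\in Q$ to the tuple whose $d$-coordinate is $x_d$ if $z_d=0$ and $y_d$ if $z_d=1$. This is a homomorphism. Choose $z$ so that $z_d=1$ iff $x_d\ne y_d$. Then $((0,\dots,0),\lambda,z)$ is a link of $Q$, and its image is $(x,\lambda,y)$.

So $Q$ covers every hypercube. Since $Q$ is itself a hypercube, Proposition 6 gives the equality. Proposition 7 gives decidability. ∎

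> ⁶ These structures are the 3-nets of abelian groups. The computation in the proof of Proposition 12 is the standard description of homotopies between groups.

## 8 Conclusion

In the semantics of [1], a condition on the accessibility relations that is preserved by disjoint unions acts only through its classical one-box consequences. This leaves 23 logics for one transitive relation, 8 for the standard partitions of two agents, and continuum many for those of three agents. Three questions remain.

Firstly, which of the 23 logics of Proposition 10 are finitely axiomatizable? Our description of them is semantic.

Secondly, what happens for conditions that relate $R$ to $\le$, such as the inclusion $R(\alpha)\subseteq{\le}$ that defines the doxastic frames of [1]? The construction of Proposition 2 does not preserve this inclusion, so our characterization does not apply to those frames.

Thirdly, which classical formulas replace the one-box formulas when Wijesekera's diamond is added to the language, as in [3]? That diamond requires a successor of every state above the current one, whereas Proposition 2 provides the required successor only for a chosen copy.
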